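# Gaussian fluctuations of the eigenvector overlap for products of complex Ginibre matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample-to-sample fluctuations of the left-right eigenvector overlap for the product of a fixed number $m$ of independent $N\times N$ complex Ginibre matrices. The global overlap has mean $1+m(N-1)/2$, as conjectured by Burda, Spisak and Vivo. Our main result is that its deviation from this value, divided by $m\sqrt{(N\log N)/3}$, converges in distribution to a standard normal variable as $N\to\infty$. More generally, the radial overlap profile, tested against bounded functions, fluctuates around its limit as a Gaussian white noise of explicit intensity. The proof combines an exact determinant identity at finite $N$ with an analysis of nearly degenerate pairs of eigenvalues.

## I. Introduction

Products of independent Ginibre matrices are among the few non-Hermitian ensembles whose eigenvalues are understood on both global and local scales [1–4]. The non-orthogonality of their eigenvectors is measured by the overlap of Chalker and Mehlig [5]. For a single complex Ginibre matrix, the law of one diagonal overlap is known [6,7], and so are various correlations and conditional averages [6,8,9]. Universality and other ensembles have been studied in [10–13].

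For the product of $m$ matrices, Burda, Spisak and Vivo [14] obtained the limiting overlap density from planar diagrams (see also [11]). They conjectured that the mean global overlap is $1+m(N-1)/2$.

These results describe averages, or a bounded number of eigenvalues. The sum of all overlaps in one sample is harder to describe, because its terms are dependent and have heavy tails. The closest earlier result is that of Bourgade and Dubach [6, Corollary 1.5], a law of large numbers in mesoscopic bulk discs for $m=1$. To our knowledge, the fluctuation law has not been found even in that case. We prove that, for every fixed $m\ge1$,

$$
\frac{\frac1N\sum_{i=1}^N O_{ii}-\left[1+\frac m2(N-1)\right]}{m\sqrt{(N\log N)/3}}\ \Longrightarrow\ \mathcal N(0,1),\tag{1}
$$

together with the corresponding statement for the radial profile (Theorem 2).

The first part of the paper concerns finite $N$. There we derive the mean overlap and an identity of Duistermaat–Heckman type [15]. The second part concerns $N\to\infty$. It adapts to products the Schur recursion and the separation of short and long distances used in [5,6], and it ends with Stein's characterization of the normal law [16].

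## II. Definitions

Let $X$ be an $N\times N$ matrix with simple eigenvalues $\Lambda_i$. Its left eigenvectors $L_i$ (rows) and right eigenvectors $R_i$ (columns) are normalized by $L_iR_k=\delta_{ik}$. The overlap matrix is

$$
O_{ik}=(L_iL_k^\dagger)(R_k^\dagger R_i).\tag{2}
$$

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\langle\cdot\rangle$ for the average, and $\Longrightarrow$ for convergence in distribution. A standard complex Gaussian has density $e^{-|z|^2}/\pi$, and $\gamma_k$ is a gamma variable of shape $k$ and unit scale.

Constants $C$ may depend on $m$ and on the test function. Constants $C_\rho$ may also depend on a cutoff $\rho$ introduced below.

## III. Product of Ginibre matrices

Let $X=X_1\cdots X_m$, where all entries of all factors are independent standard complex Gaussians. The factor index $a$ is read modulo $m$. For a bounded Borel function $f:[0,\infty)\to\mathbb R$, set

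$$
s_i=|\Lambda_i|^{2/m},\qquad f_i=f(s_i/N),\qquad S(f)=\sum_i f_iO_{ii}.\tag{3}
$$

Label the eigenvalues in uniformly random order. The generalized Schur decomposition [2,3] gives $X_a=U_aT_aU_{a+1}^\dagger$ with unitary $U_a$. The upper triangular matrices $T_a$ have joint density proportional to

$$
\prod_{i<k}|\Lambda_i-\Lambda_k|^2\,e^{-\sum_a|T_a|^2},\qquad \Lambda_i=\prod_a\lambda_{a,i},\quad\lambda_{a,i}=(T_a)_{ii}.\tag{4}
$$

Let $w_i$ be a uniformly chosen $m$-th root of $\Lambda_i$, and write $\lambda_{a,i}=w_i\theta_{a,i}$. Given all the $w_i$, the vectors $\theta_i=(\theta_{a,i})_a$ are independent and have exchangeable components. The entries above the diagonals are independent standard Gaussians. Since the labels are random, conditional laws of unitarily invariant quantities may be computed with the eigenvalues in any order.

The number $w_i$ is an eigenvalue of the root matrix [1,14], whose block $(a,a+1)$ is $X_a$ and whose other blocks vanish. The blocks of the corresponding eigenvectors satisfy

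$$
\ell_i^aX_a=w_i\ell_i^{a+1},\qquad X_ar_i^{a+1}=w_ir_i^a,\qquad \ell_i^ar_i^a=1.\tag{5}
$$

In particular, $O_{ii}=|\ell_i^1|^2|r_i^1|^2$.

Regard $w_i$ as a locally holomorphic function of $x=(X_1,\dots,X_m)\in\mathbb C^{mN^2}$. First-order perturbation theory gives $dw_i=m^{-1}\sum_a\ell_i^a\,dX_a\,r_i^{a+1}$. Define

$$
g_i=\sqrt m\,\frac{\partial w_i}{\partial x},\qquad G_{ik}=g_k^\dagger g_i,\qquad Q_i=G_{ii}=\frac1m\sum_a|\ell_i^a|^2|r_i^{a+1}|^2.\tag{6}
$$

Changing the root multiplies $g_i$ by a phase. For $m=1$, $G$ is the overlap matrix. For general $m$, we show next that $Q_i$ is a sufficiently accurate substitute for $O_{ii}$.

## IV. Mean overlap for finite $N$

Put $n=N-1$ and write

$$
T_a=\begin{pmatrix}\lambda_a&\xi_a\\0&Y_a\end{pmatrix},\qquad \Lambda=\lambda_1\cdots\lambda_m,\qquad Y=Y_1\cdots Y_m.
$$

Then $R_1$ is the first basis vector, and

$$
L_1=\Big(1,\ \sum_a\lambda_1\cdots\lambda_{a-1}\,\xi_aY_{a+1}\cdots Y_m(\Lambda-Y)^{-1}\Big).
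$$

Let $\phi\ge0$ be a function of $(|\lambda_1|^2,\dots,|\lambda_m|^2)$. Extracting $|\det(\Lambda-Y)|^2$ from (4) and integrating over the rows $\xi_a$ gives

$$
N\langle O_{11}\phi\rangle=\frac1{n!^m}\Big\langle\phi\Big[|\det(\Lambda-Y)|^2+\sum_a|\lambda_1\cdots\lambda_{a-1}|^2\,\big|Y_{a+1}\cdots Y_m\operatorname{adj}(\Lambda-Y)\big|^2\Big]\Big\rangle_0 .\tag{7}
$$

In $\langle\cdot\rangle_0$, the $\lambda_a$ are independent standard Gaussians and the $Y_a$ are independent $n\times n$ Ginibre matrices. The prefactor follows from the first line of (8) below.

Set $B=Y_1\cdots Y_a$, $B'=Y_{a+1}\cdots Y_m$ and $(n)_k=n!/(n-k)!$. The Cauchy–Binet formula gives

$$
\det(\Lambda-BB')=\sum_k(-1)^k\Lambda^{n-k}\sum_{|\mathcal I|=|\mathcal J|=k}\det B_{\mathcal I\mathcal J}\det B'_{\mathcal J\mathcal I}.
$$

Up to sign and transposition, $B'\operatorname{adj}(\Lambda-Y)$ is the gradient of this expression with respect to $B$. The law of $B$ is invariant under multiplication of rows and columns by phases. Different terms are therefore orthogonal, both before and after differentiation.

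For a product of $a$ Ginibre matrices, the mean squared moduli of the $k\times k$ minors add up to $\binom nk(n)_k^a$, and they are all equal when $a\ge1$. The gradient of such a minor consists of $k^2$ minors of size $k-1$. Averaging over the $Y_a$ thus yields

$$
\begin{aligned}
\big\langle|\det(\Lambda-Y)|^2\big\rangle_Y&=\sum_{k=0}^n|\Lambda|^{2(n-k)}(n)_k^m,\\
\big\langle|B'\operatorname{adj}(\Lambda-Y)|^2\big\rangle_Y&=\sum_{k=1}^n k\,|\Lambda|^{2(n-k)}(n)_{k-1}^{a-1}(n)_k^{m-a+1}.
\end{aligned}\tag{8}
$$

Let $\phi_{k,a}$ be the average of $\phi$ over independent gamma arguments, the first $a$ of shape $k+1$ and the others of shape $k$. Inserting (8) into (7) and replacing $k$ by $N-k$, we obtain

$$
N\langle O_{11}\phi\rangle=\sum_{k=1}^N\phi_{k,0}+\sum_{k=1}^{N-1}(N-k)\sum_{a=0}^{m-1}\phi_{k,a}.\tag{9}
$$

The choice $\phi=1$ gives the formula conjectured in [14],

$$
\langle O_{11}\rangle=1+\frac m2(N-1).\tag{10}
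$$

By (5), $|r_1^2|^2/|r_1^1|^2=s_1/|\lambda_1|^2$. For $\phi=\big|s_1/|\lambda_1|^2-1\big|$, gamma moments give $\phi_{k,a}\le Ck^{-1/2}$. This includes $k=1$, because the negative exponent $1/m-1$ exceeds $-1$.

Hence replacing $|\ell_i^1|^2|r_i^1|^2$ by $|\ell_i^1|^2|r_i^2|^2$ for all $i$ has total $L^1$ cost $O(N^{3/2})$. The ensemble is invariant under cyclic shifts of the factors, and under transposition with reversal of their order. The next replacement, by $|\ell_i^2|^2|r_i^2|^2$, therefore has the same cost, as does each later one. Consequently,

$$
\Big\langle\sum_i|Q_i-O_{ii}|\Big\rangle\le CN^{3/2}.\tag{11}
$$

## V. Determinant identity for finite $N$

Define

$$
H=\sum_if_i\,g_ig_i^\dagger,\qquad h(s)=\int_0^sf(y/N)\,dy,\qquad A=m\sum_ih(s_i).\tag{12}
$$

Then $\operatorname{Tr}H=\sum_if_iQ_i$ and $\det(1+tH)=\det(\delta_{ik}+tf_iG_{ik})$.

**Theorem 1.** *For all $m,N\ge1$, all bounded Borel $f\ge0$ and all $t\ge0$,*

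$$
\big\langle\det(1+tH)\,e^{-tA}\big\rangle=1,\tag{13}
$$

*and*

$$
\langle\operatorname{Tr}H\rangle=\langle A\rangle.\tag{14}
$$

*Proof.* Consider the function

$$
F(x)=m\sum_i\int_0^{s_i}h(y)\,\frac{dy}y.
$$

It is continuous, grows at most quadratically, and is invariant under $x\mapsto e^{\mathrm i\varphi}x$.

Outside the algebraic set where eigenvalues coincide or vanish, $F$ is locally $C^{1,1}$, and $\partial_p\bar\partial_qF=H_{pq}$ almost everywhere. It is thus plurisubharmonic there. By continuity and removability of singularities [18], it is plurisubharmonic everywhere. Each $w_i$ is homogeneous of degree one, so $\sum_q\bar x_q\bar\partial_qF=A$.

Let $F_\eta=F*\kappa_\eta$, where $\kappa_\eta\geq0$ is a radial mollifier. Set $H_\eta=(\partial_p\bar\partial_qF_\eta)$ and $A_\eta=\sum_q\bar x_q\bar\partial_qF_\eta$. We have $A_\eta\ge0$, because a phase-invariant plurisubharmonic function is nondecreasing along rays.

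The matrix $1+tH_\eta$ has entries $\partial_p(x_q+t\bar\partial_qF_\eta)$, so its cofactors satisfy $\sum_p\partial_p\operatorname{cof}_{pq}=0$. Moreover,

$$
\partial_p\big(|x|^2+tA_\eta\big)=\sum_q(1+tH_\eta)_{pq}\,\bar x_q.
$$

Integration by parts now gives

$$
\int e^{-|x|^2-tA_\eta}\sum_{p,q}\operatorname{cof}_{pq}\,\partial_p\bar\partial_qF_\eta\,dx=\int e^{-|x|^2-tA_\eta}\det(1+tH_\eta)\,A_\eta\,dx.
$$

This says that $\langle\det(1+tH_\eta)e^{-tA_\eta}\rangle$ has zero derivative in $t$. It therefore equals one.

As $\eta\to0$, we have $F_\eta\to F$ locally uniformly. Likewise $A_\eta\to A$, because

$$
A_\eta-A*\kappa_\eta=\tfrac12F*\operatorname{div}(y\kappa_\eta),
$$

and the last kernel has zero integral, bounded $L^1$ norm and shrinking support.

We use three standard facts about the Monge–Ampère measure $\det(\partial\bar\partial u)\,dx$ of a continuous plurisubharmonic function $u$ [17,18]:

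- It is weakly continuous under locally uniform convergence of $u$.
- It gives no mass to proper algebraic sets.
- Its mass on a ball is at most a dimensional constant times $(\sup|u|)^{\dim}$, with the supremum taken on the doubled ball.

Apply them to $u=|x|^2+tF_\eta$. The third fact gives polynomial growth of the mass, uniformly in $\eta\le1$, so the Gaussian factor controls the tails. The first two facts then give (13). The same growth bound permits differentiation at $t=0$, which gives (14). ∎

## VI. Examples

For $N=m=2$, Eq. (9) weights the Gaussian variables $\lambda_1,\lambda_2$ by $2+|\lambda_1|^2+|\Lambda|^2$. This agrees with the direct computation in [14].

To illustrate (13), take $f=1$, $m=1$ and $N=2$. The overlap matrix has eigenvalues $1$ and $1+\gamma_1'/\gamma_2$, and $A=\gamma_1+\gamma_2$, with three independent gamma variables. The left side of (13) is

$$
\big\langle(1+t)e^{-t\gamma_1}\big\rangle\,\big\langle(1+t+t/\gamma_2)e^{-t\gamma_2}\big\rangle=\frac1{1+t}+\frac t{1+t}=1.
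$$

For $f=1$, $m=2$ and $N=1$, write $|\lambda_1|^2=se^{y}$ and $|\lambda_2|^2=se^{-y}$. Then $G=\cosh y$ and $A=2s$. Integration over $s$ leaves

$$
\int_{-\infty}^\infty\frac{1+t\cosh y}{2(t+\cosh y)^2}\,dy=\left[\frac{\sinh y}{2(t+\cosh y)}\right]_{-\infty}^{\infty}=1.
$$

## VII. Large $N$ limit

Set

$$
\sigma=m\sqrt{N^3\log N},\qquad V(f)=\int_0^1f(u)^2(1-u)^2\,du.
$$

**Theorem 2.** *Fix $m\ge1$ and a bounded Borel function $f:[0,\infty)\to\mathbb R$. For the product of $m$ independent complex Ginibre matrices, as $N\to\infty$,*

$$
\frac1\sigma\Big(S(f)-mN^2\int_0^1f(u)(1-u)\,du\Big)\ \Longrightarrow\ \mathcal N\big(0,V(f)\big).\tag{15}
$$

In the rescaled radius $r=u^{m/2}$, the measure $m(1-u)\,du$ becomes $2r^{2/m-1}(1-r^{2/m})\,dr$, the profile found in [11,14]. By linearity, (15) holds jointly for finitely many test functions. In particular, disjoint annuli fluctuate independently in the limit. The choice $f=1$ gives (1).

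We first reduce the theorem to the variables of Sec. V. The facts about eigenvalues used from here on are collected in the Appendix.

By (A1), the mean counting measure of the $s_i$ is a sum of $N$ probability laws. The $k$-th is the law of the geometric mean of $m$ independent copies of $\gamma_k$, which equals $k+O(\sqrt k)$ in $L^2$. Since $h$ is Lipschitz,

$$
\langle A\rangle=mN^2\int_0^1f(u)(1-u)\,du+O(N^{3/2}).
$$

Also $\operatorname{Var}A\le CN^3$ by (A5). In view of (11), it suffices to prove that

$$
W_N(f)=\frac{\operatorname{Tr}H-A}{\sigma}\ \Longrightarrow\ \mathcal N\big(0,V(f)\big).\tag{16}
$$

The following picture guides the proof. In units of the mean spacing, about $N\delta^4$ pairs of eigenvalues have separation of order $\delta\ll1$, and their overlaps are of order $N/\delta^2$. Every dyadic scale between $N^{-1/4}$ and $1$ thus contributes a variance of order $N^3$. Theorem 1 will show that nothing else contributes at leading order.

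## VIII. Bounds on the overlaps

Define a symmetric separation $d$ by

$$
\frac1{d(w,w')^2}=\frac1m\sum_{\omega^m=1}\frac1{|w-\omega w'|^2}=\frac{\sum_{p=1}^m|w|^{2(m-p)}|w'|^{2(p-1)}}{|w^m-w'^m|^2}.\tag{17}
$$

The second equality is Parseval's identity. The function $d$ lies between $\min_\omega|w-\omega w'|$ and $\sqrt m$ times this minimum, and it is $\sqrt m$-Lipschitz in each argument. Put $d_{ik}=d(w_i,w_k)$ and $\delta_i=\min_{k\ne i}d_{ik}$.

We write $\|\cdot\|_q$ for the $L^q$ norm conditional on all the $w_i$. The symbol $\partial_i$ now denotes $\partial/\partial w_i$, with the $\theta$'s and the entries above the diagonals held fixed.

### Fixed eigenvalues

Suppose $s_i\ge1$. In the Schur basis, the coordinates of $\ell_i^a$ before position $i$ vanish. The $i$-th coordinate can be taken to be $c_a=\theta_{1,i}\cdots\theta_{a-1,i}$.

For $k>i$, let $y_a$ be the $k$-th coordinate, and let $n_a$ be the sum of the squared moduli of the earlier ones. Equation (5) reads

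$$
w_iy_{a+1}-\lambda_{a,k}\,y_a=\sqrt{n_a}\,\xi_a.\tag{18}
$$

Here the $\xi_a$ are independent standard Gaussians, independent of $\theta_k$ and of the earlier columns. Solving this cyclic system gives

$$
|y_a|^2=\mathcal E\sum_{p=1}^mb_{a,p}\,n_{a-p},\qquad b_{a,p}=\frac{s_i^{m-p}\,|\lambda_{a-1,k}\cdots\lambda_{a-p+1,k}|^2}{|\Lambda_i-\Lambda_k|^2}.\tag{19}
$$

For each $a$, the variable $\mathcal E$ is a unit exponential, independent of $\theta_k$ and of the earlier columns.

The law of $b=\sum_pb_{a,p}$ does not depend on $a$. By (17) and item (a) of the Appendix,

$$
\|b\|_q\le C_q\,d_{ik}^{-2},\qquad \|b\|_1=d_{ik}^{-2}\big[1+O\big((1+|w_k|)^{-1}\big)\big].
$$

Condition also on $\theta_i$, and let $n_a'=n_a+|y_a|^2$. Minkowski's inequality and linearity give

$$
\max_a\|n_a'\|_8\le\|1+\mathcal Eb\|_8\max_a\|n_a\|_8,\qquad \min_a\|n_a'\|_1\ge(1+\|b\|_1)\min_a\|n_a\|_1.\tag{20}
$$

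The factor $\|1+\mathcal Eb\|_8$ is at most $1+\|b\|_1+Cd_{ik}^{-4}$ when $d_{ik}\ge1$, and it is always at most $1+Cd_{ik}^{-2}$. It is therefore bounded by $1+\alpha_i(w_k)$, where

$$
\alpha_i(w)=\frac1{d(w_i,w)^2}\Big[1+\frac K{1+d(w_i,w)}+\frac K{1+|w|}\Big],\qquad M_i=\prod_{k\ne i}\big(1+\alpha_i(w_k)\big).\tag{21}
$$

The constant $K$ depends only on $m$, and we enlarge it finitely many times. In particular, enlarging $K$ absorbs into $M_i$ a fixed power of the number of eigenvalues with $d_{ik}\le2$.

For $i\ne k$ and $s_i,s_k\ge1$, we claim that

$$
\|Q_i\|_8\le CM_i,\qquad \|\partial_kQ_i\|_8\le \frac{CM_i}{d_{ik}^{2}},\qquad \|G_{ik}\|_2^2\le \frac{CM_iM_k}{d_{ik}^{4}}.\tag{22}
$$

The first bound requires only $s_i\geq1$. To prove it, iterate (20) over $k>i$. The right eigenvector starts from $1/c_a$ and obeys the transposed recursion over $k<i$. The two eigenvectors are independent given $\theta_i$, and $|c_a|^{\pm1}$ has bounded moments.

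For the second bound, let $k>i$; the other case is symmetric. The derivative $\partial_k\ell_i^a$ vanishes before position $k$. Its $k$-th coordinate solves (18) with right side $\theta_{a,k}y_a$. The squared modulus of that coordinate therefore has $L^8$ norm at most $Cd_{ik}^{-4}\max_a\|n_a\|_8$. After position $k$, the derivative obeys the original recursion, so (20) applies to it. Hence $\||\partial_kg_i|^2\|_8\le CM_id_{ik}^{-4}$, and we conclude using $\partial_kQ_i=g_i^\dagger\partial_kg_i$.

For the third bound, let $c_R$ be the largest squared cosine of the angle between $r_i^a$ and $r_k^a$. Define $c_L$ in the same way from the left eigenvectors. The Cauchy–Schwarz inequality gives $|G_{ik}|^2\le Q_iQ_kc_Lc_R$.

Place $i,k$ first in the Schur order. Then $r_i^a$ is proportional to the first basis vector, and one step of the recursion for $r_k^a$ gives $\|c_R\|_4\le Cd_{ik}^{-2}$. Placing them last gives the same bound for $c_L$. Hölder's inequality completes the proof of (22).

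### An isolated pair

Fix $0<\rho<1/4$. Suppose that $s_i\ge\sqrt N$, that $d_{ij}=\delta_i\le1/\log N$, and that $d_{ik}\ge\rho$ for all $k\ne i,j$. Let $\tilde w_j$ be the root of $\Lambda_j$ nearest to $w_i$, and put $e_i=w_i-\tilde w_j$. For large $N$,

$$
e_i\partial_iQ_i\simeq-Q_i,\qquad e_i\partial_iQ_j\simeq-Q_i,\qquad |e_i\partial_jQ_i|\simeq Q_i,\tag{23}
$$

where $\simeq$ denotes an error of conditional $L^8$ norm at most $C_\rho\delta_iM_i$.

To see this, define $g_j$ using $\tilde w_j$, and vary $w_i$ in the disc of radius $\rho/(4\sqrt m)$ about $\tilde w_j$. The vector $e_ig_i$ is holomorphic there, since the recursion divides by $\Lambda_i-\Lambda_j$ only once. So is $g_i+g_j$. Indeed, it is proportional to the gradient of $w_i+\tilde w_j$, which is a contour integral of the resolvent of the root matrix.

On the boundary of the disc, the separations of both points from any other $w_k$ differ from the original $d_{ik}$ by at most $\rho/2$. This change is absorbed by enlarging $K$, independently of $\rho$. The factor belonging to the pair itself is at most $C_\rho$, whereas in $M_i$ it is at least $\delta_i^{-2}$. The proof of (22) therefore bounds the $L^{16}$ norms of $|g_i|$ and $|g_j|$ on the boundary by $C_\rho\delta_iM_i^{1/2}$.

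By Cauchy's formula, the same bound holds at the original point for $\partial_i(e_ig_i)$, $g_i+g_j$ and $\partial_i(g_i+g_j)$. This gives the first two relations in (23), and also $Q_j\simeq Q_i$. Exchanging $i$ and $j$ gives the third.

### Averaging over the eigenvalues

A prime on a sum restricts all its indices to $s_i\ge\sqrt N$. For $\phi\ge0$, $p\in\{1,2\}$ and $0<\epsilon\le1$,

$$
\Big\langle{\sum_i}'\phi(s_i)\,M_i^p\,\mathbf 1\{\epsilon\le\min(\delta_i,1)<2\epsilon\}\Big\rangle\le CN^p\epsilon^{4-2p}\int\phi\,d\mu,\tag{24}
$$

where $\mu$ is the mean counting measure of the eigenvalues. If we also require two other eigenvalues within separation $2\rho$ of $w_i$, the right side gains a factor $\rho^2$.

For the proof, suppose first that $\delta_i<1$. Condition on the set $P$ consisting of $w_i$ and its nearest neighbor. By (A6), integration over the neighbor contributes $C\epsilon^4$, while its factor in $M_i^p$ is at most $C\epsilon^{-2p}$.

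By (A5), the remaining factors have mean at most

$$
\exp\int_{d\ge\delta_i}\big[(1+\alpha_i)^p-1\big]\,d\mu_P,\qquad d=d(w_i,\cdot).
$$

On $\delta_i\le d\le2$, the density of $\mu_P$ is at most $Cd^4$, so this region contributes $O(1)$ to the integral. The rest contributes at most $p\log N+C$, by (A3). This proves (24) for $\delta_i<1$. For $\delta_i\ge1$, condition on $w_i$ alone.

If a second neighbor is required, condition on it as well. Its integral contributes $\int_{d\le2\rho}Cd^{4-2p}\,d^2w\le C\rho^2$, and further conditioning only decreases $\mu_P$.

We also need

$$
\Big\langle{\sum_{d_{ik}\ge\rho}}^{\!\prime}\ \frac{M_iM_k}{d_{ik}^{4}}\Big\rangle\le C_\rho N^3,\qquad \Big\langle{\sum_{d_{ik}\ge\rho}}^{\!\prime}\ \frac{M_iM_k}{d_{ik}^{2}}\Big\rangle\le C_\rho N^3\log N.\tag{25}
$$

Here condition on $P=\{w_i,w_k\}$. By (A3) and (A6), each of $\int\alpha_i\,d\mu_P$ and $\int\alpha_k\,d\mu_P$ is at most $\log N+C$. Also $\int\alpha_i\alpha_k\,d\mu_P\le C_\rho$: near either point the other factor is bounded, and elsewhere we use the Cauchy–Schwarz inequality. Thus (A5) gives $\langle M_iM_k\rangle_P\le C_\rho N^2$. Integration against $\mu\otimes\mu$, using (A3), proves (25).

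## IX. Close pairs of eigenvalues

Let $\vartheta$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\epsilon_1=N^{-1/4}$, $\epsilon_2=1/\log N$ and

$$
\psi(d)=\vartheta(d/\epsilon_1)\,[1-\vartheta(2d/\epsilon_2)],\qquad\beta(u)=\vartheta(u/\rho)\,\vartheta((1-u)/\rho).
$$

Isolated close pairs in the bulk are selected by

$$
\chi_i=\beta(s_i/N)\sum_{j\ne i}\psi(d_{ij})\prod_{k\ne i,j}\vartheta(d_{ik}/\rho).\tag{26}
$$

For large $N$, at most one $j$ contributes. We call it the partner of $i$. In this section we prove that, for every bounded Borel $f$,

$$
\Xi=\frac2{\sigma^2}\sum_i\chi_if_i^2Q_i^2\ \longrightarrow\ V_\rho(f)=c_\rho\int_0^1\beta f^2(1-u)^2\,du\quad\text{in }L^2,\tag{27}
$$

where $c_\rho\to1$ as $\rho\to0$.

Condition on eigenvalues $w_1,w_2$ with $s_1=uN$, where $0<u<1$ is fixed, and with $\delta=d_{12}\to0$. Set

$$
Z=\frac{\delta^2Q_1}{mN(1-u)},\qquad\Theta=\prod_{k\ne1,2}\vartheta(d_{1k}/\rho).
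$$

Fix $R>2$. In the Schur order, put $w_1$ first, followed by the other points with $d_{1k}\le R$.

**Short distances.** The number of these points is bounded in probability, and all their $|\theta_{a,k}|$ tend to one. The $n_a$ initially equal $1+o(1)$. If they are asymptotically equal before step $k$, then (19) gives

$$
|y_1|^2=n_1\,\mathcal E_k\,d_{1k}^{-2}\,(1+o(1)).
$$

Dividing (18) by $w_1$, whose modulus diverges, shows that $|y_{a+1}/y_a|\to1$ in probability. By induction, after these steps every $n_a$ equals

$$
(1+o(1))\prod_{k\neq1:\ d_{1k}\le R}\big(1+\mathcal E_k/d_{1k}^2\big).
$$

Given the eigenvalues, the $\mathcal E_k$ are independent unit exponentials determined by the leading diagonal blocks of the $T_a$.

**Long distances.** Apply (20) to the remaining steps, conditionally on the eigenvalues and the leading blocks. This bounds the mean of the growth factor from below and its $L^8$ norm from above. Up to factors $1+o(1)$, both bounds have the form

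$$
\exp\sum_{d_{1k}>R}\Big[d_{1k}^{-2}+O\big(d_{1k}^{-3}+d_{1k}^{-2}(1+|w_k|)^{-1}\big)\Big].
$$

By (A3), the error sum has mean $O(1/R)+o(1)$. By (A3) and (A5), the main sum has variance $O(R^{-2})$. Its mean differs from the integral (A4) by $O(R^{-2})$, because $\mu-\mu_P$ is a positive measure of bounded mass.

Chebyshev's inequality now shows that the growth factor, divided by $mN(1-u)/R^2$, tends to one in probability. Here $N\to\infty$ first and $R\to\infty$ afterwards.

**The limit.** By item (e) of the Appendix, the $d_{1k}^2$ with $k\ne1,2$ converge to a set of independent variables $\gamma_3,\gamma_4,\dots$. As in [6], the product $\prod_{k=3}^n(1+\mathcal E_k/\gamma_k)$ is the reciprocal of a $\mathrm{Beta}(3,n-2)$ variable. Divided by $n$, it is a positive martingale, so it converges almost surely to a variable with the law of $1/\gamma_3$.

Since $\gamma_k/k\to1$, the same limit results from restricting to $\gamma_k\le R^2$ and dividing by $R^2$. Therefore

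$$
(Z,\Theta)\Longrightarrow(Z_\infty,\Theta_\infty)=\Big(\mathcal E_2\lim_{n\to\infty}\frac1n\prod_{k=3}^n\big(1+\tfrac{\mathcal E_k}{\gamma_k}\big),\ \prod_{k\ge3}\vartheta\big(\sqrt{\gamma_k}/\rho\big)\Big).
$$

We have $\langle Z_\infty^2\rangle=\langle\mathcal E_2^2\rangle\langle\gamma_3^{-2}\rangle=1$. Thus $c_\rho=\langle\Theta_\infty Z_\infty^2\rangle$ tends to one as $\rho\to0$.

Now condition also on a second close pair $w_3,w_4$, with $s_3=u'N$ and $u'\in(0,1)\setminus\{u\}$. Put its neighborhood last in the Schur order, with $w_3$ at the end, and use the right eigenvector. The two short-distance factors then involve disjoint diagonal blocks. The two local configurations are asymptotically independent by item (e). The long-distance argument is unchanged. So $(Z,\Theta)$ and its counterpart $(Z',\Theta')$ converge to independent copies.

By (22), (A3) and (A5), the conditional mean of $\mathbf 1_{\Theta>0}Z^8$ is at most $C_\rho$. This holds uniformly for $u\in[\rho,1-\rho]$, wherever the second pair lies. Uniform integrability therefore gives

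$$
\langle\Theta Z^2\rangle_{w_1,w_2}\to c_\rho,\qquad\langle\Theta Z^2\,\Theta'Z'^2\rangle_{w_1,\dots,w_4}\to c_\rho^2,\tag{28}
$$

and both averages are uniformly bounded. The sequences of conditioned points were arbitrary, so the convergence is uniform over their phases and over separations at most $\epsilon_2$.

By item (e) and (A6),

$$
\int\psi(d_{12})\,d_{12}^{-4}\,\mu_{\{w_1\}}(dw_2)=(2+o(1))\log\frac{\epsilon_2}{\epsilon_1}=\Big(\frac12+o(1)\Big)\log N,\tag{29}
$$

and the integral is uniformly $O(\log N)$. Dominated convergence in $u$ gives $\langle\Xi\rangle\to V_\rho(f)$.

In $\langle\Xi^2\rangle$, two contributing pairs either coincide or are disjoint. Coinciding pairs contribute at most

$$
C_\rho\sigma^{-4}N^5\int_{\epsilon_1}^1\delta^{-5}\,d\delta\le C_\rho(\log N)^{-2}.
$$

For disjoint pairs, the four-point density is at most the product of the two pair densities, because $\mu_P$ decreases with $P$. Since $u\ne u'$ almost everywhere, (28) and (29) give $\limsup\langle\Xi^2\rangle\le V_\rho(f)^2$. This proves (27).

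## X. Upper bound on the variance

Let $f\ge0$ be bounded and Borel. We show that $W_N(f)$ is tight and that every subsequential limit $W$ satisfies

$$
\langle W^2\rangle\le V(f).\tag{30}
$$

For $\tau>0$, put $t=\tau/\sigma$ and $D=\operatorname{Tr}[tH-\log(1+tH)]\ge0$. The variable averaged in (13) is $e^{\tau W_N-D}$, and (14) says that $\langle W_N\rangle=0$. With $\Psi(y)=e^y-1-y\geq0$, this gives the exact relation

$$
\big\langle\Psi(\tau W_N-D)\big\rangle=\langle D\rangle.\tag{31}
$$

Split $H=H'+H''$, where $H'$ contains the terms with $s_i\ge\sqrt N$ and $\delta_i\ge\epsilon_1$. Since $\det(1+tH)\ge\det(1+tH')$,

$$
D\le t\operatorname{Tr}H''+\tfrac12t^2\operatorname{Tr}H'^2.
$$

Equation (14), applied to an indicator function, gives

$$
\Big\langle\sum_{s_i<\sqrt N}Q_i\Big\rangle=m\Big\langle\sum_i\min(s_i,\sqrt N)\Big\rangle\le mN^{3/2}.\tag{32}
$$

By (22) and (24) with $p=1$, the other terms of $\operatorname{Tr}H''$ have mean at most $CN^2\epsilon_1^2$. Hence $t\langle\operatorname{Tr}H''\rangle\to0$.

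Next, $\operatorname{Tr}H'^2$ is the sum of $f_if_k|G_{ik}|^2$ over the retained indices. By (22) and (25), the terms with $d_{ik}\ge\rho$ have total mean at most $C_\rho N^3$. The other terms add up to at most $\sum_if_i^2Q_i^2\nu_i$, where $\nu_i$ counts the $k$ with $d_{ik}<\rho$, including $k=i$.

If $\chi_i=1$, then $\nu_i=2$, so these indices contribute at most $\sigma^2\Xi$. If $\chi_i<1$, one of the following cases occurs. Their mean contributions are bounded by summing (24), with $p=2$, over dyadic scales.

- If $\delta_i<2\epsilon_1$ or $\delta_i>\epsilon_2/2$, the bound is $CN^3\log\log N$.
- If $\beta(s_i/N)<1$, it is $C(\rho+o(1))N^3\log N$.
- If two other eigenvalues lie within separation $2\rho$, it is $C\rho^2N^3\log N$.

Using (27) and then letting $\rho\to0$, we obtain

$$
\limsup_{N\to\infty}\langle D\rangle\le\tfrac12\tau^2V(f).
$$

Since $\Psi(y)\to\infty$ as $|y|\to\infty$, Eq. (31) gives tightness.

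Along a further subsequence, $(W_N,D)\Longrightarrow(W,D_\tau)$. Both $\langle D_\tau\rangle$ and $\langle\Psi(\tau W-D_\tau)\rangle$ are at most $\tau^2V(f)/2$. As $\tau\to0$, it follows that $D_\tau/\tau\to0$ in probability, and hence $\tau^{-2}\Psi(\tau W-D_\tau)\Longrightarrow W^2/2$. Fatou's lemma proves (30).

## XI. The Gaussian law

First let $f$ be smooth and bounded, with bounded derivatives and of arbitrary sign. Set

$$
W_N^\circ=\frac1\sigma\Big({\sum_k}'f_kQ_k-\langle A\rangle\Big).
$$

By (32) and the bound on $\operatorname{Var}A$, we have $W_N^\circ-W_N\to0$ in $L^1$.

Given the $\theta$'s and the entries above the diagonals, the density of the $w_i$ is

$$
\mathcal P\propto\prod_{i<k}|w_i^m-w_k^m|^2\prod_i|w_i|^{2m-2}e^{-|\theta_i|^2|w_i|^2}.
$$

We introduce a vector field that changes the separation within each close pair, together with its divergence:

$$
v_i=-\frac{\chi_if_iQ_ie_i}{\sigma},\qquad J_N=-\frac1{\mathcal P}\sum_i\partial_i(\mathcal Pv_i).
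$$

Each $v_i$ is smooth and compactly supported in $w_i$. It vanishes when $w_i$ is near zero or $\Lambda_i$ is very near another eigenvalue. For every bounded smooth real $\varphi$ with bounded derivative, we claim that

$$
\langle J_N\varphi(W_N^\circ)\rangle-V_\rho(f)\langle\varphi'(W_N^\circ)\rangle\to0,\qquad\limsup_{N\to\infty}\langle|J_N|^2\rangle\le V_\rho(f).\tag{33}
$$

**First relation.** Integration by parts in each $w_i$ gives

$$
\langle J_N\varphi(W_N^\circ)\rangle=\Big\langle\varphi'(W_N^\circ)\sum_iv_i\,\partial_iW_N^\circ\Big\rangle.
$$

The restriction $s_k\ge\sqrt N$ causes no boundary term, because $v_i$ is supported on $s_i\ge\rho N$.

Expand $\partial_iW_N^\circ$ as a sum over $k$. By (23), the terms in which $k$ is $i$ or its partner add up to $\Xi$, with an $L^1$ error at most

$$
C_\rho\sigma^{-2}\Big\langle\sum_i\chi_i\delta_iM_i^2\Big\rangle.
$$

This error includes the derivative of $f_i$ and the difference between the values of $f$ on the pair. By (22), the other terms have total $L^1$ norm at most

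$$
C\sigma^{-2}\epsilon_2\Big\langle{\sum_{d_{ik}\ge\rho}}^{\!\prime}\ M_iM_kd_{ik}^{-2}\Big\rangle.
$$

Both quantities are at most $C_\rho/\log N$, by (24) and (25). The first relation now follows from (27).

**Second relation.** Away from the zeros of $\mathcal P$, we have $\partial_i\bar\partial_k\log\mathcal P=-|\theta_i|^2\delta_{ik}$. Two integrations by parts give the Morrey–Kohn–Hörmander identity [19]

$$
\langle|J_N|^2\rangle=\Big\langle\sum_i|\theta_i|^2|v_i|^2+\sum_{i,k}\bar\partial_kv_i\;\overline{\bar\partial_iv_k}\Big\rangle.\tag{34}
$$

The first sum has mean $o(1)$, by $|e_i|\le\delta_i$ and (24).

A term of the second sum vanishes unless both indices belong to selected pairs. If these pairs differ, then (22) gives $\|\bar\partial_kv_i\|_2\le C_\rho M_id_{ik}^{-2}/\sigma$. By (25), all such terms together contribute $o(1)$.

The remaining terms are at most $\sum_i(|\bar\partial_iv_i|^2+|\bar\partial_jv_i|^2)$, where $j$ is the partner of $i$. Since $e_i$ is holomorphic and $Q_i$ is real, (23) gives

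$$
\sigma|\bar\partial_iv_i|,\ \ \sigma|\bar\partial_jv_i|\ \le\ \chi_i|f_i|Q_i+E_i.
$$

The error $E_i$ vanishes outside the support of $\chi_i$. Its part containing $\psi'$ has conditional $L^2$ norm at most $CM_i$ and is confined to two dyadic ranges of $\delta_i$. Its other parts have norm at most $C_\rho\delta_iM_i$. Thus (24) gives $\langle\sum_iE_i^2\rangle\le C_\rho N^3$. Using $\chi_i^2\le\chi_i$ and (27), we obtain the second relation.

**Identification of the limit.** Write $f=f^+-f^-$, where $f^-\ge0$ is a constant and $f^+\ge0$. Both $W_N$ and $J_N$ are linear in $f$. By Sec. X, $W_N(f)$ is tight. Let $W$ be a subsequential limit.

For fixed $\rho$, pass to a further subsequence along which $W_N(f^\pm)$ and $\operatorname{Re}J_N(f^\pm)$ converge jointly to $W^\pm$ and $J^\pm$. Then $W=W^+-W^-$, and we put $J=J^+-J^-$.

The $J_N$ are bounded in $L^2$, so (33) passes to the limit for each of $f^+$, $f^-$ and $f$. Letting $\varphi$ approach the identity function gives $\langle J^\pm W^\pm\rangle=V_\rho(f^\pm)$. Together with (30), this yields

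$$
\big\langle(W^\pm-J^\pm)^2\big\rangle\le V(f^\pm)-V_\rho(f^\pm).
$$

Since $\langle J\varphi(W)\rangle=V_\rho(f)\langle\varphi'(W)\rangle$, we conclude that

$$
\big|\langle W\varphi(W)\rangle-V_\rho(f)\langle\varphi'(W)\rangle\big|\le\sup|\varphi|\sum_\pm\sqrt{V(f^\pm)-V_\rho(f^\pm)}.
$$

The law of $W$ does not depend on $\rho$. Letting $\rho\to0$ gives

$$
\langle W\varphi(W)\rangle=V(f)\langle\varphi'(W)\rangle.
$$

Taking sines and cosines for $\varphi$, we find that the characteristic function of $W$ is $e^{-V(f)k^2/2}$. This proves (16) for smooth $f$.

Finally, approximate a bounded Borel function $f$ in $L^2(0,1)$ by smooth compactly supported functions $\tilde f$. Apply (30) to the positive and negative parts of $f-\tilde f$. Every subsequential limit of $W_N(f)-W_N(\tilde f)$ then has second moment at most $2V(f-\tilde f)$, which can be made arbitrarily small. Hence (16) holds for $f$, and Theorem 2 is proved. ∎

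## XII. Conclusions

For a fixed number of complex Ginibre factors, the value $1+m(N-1)/2$ and the radial profile of [11,14] describe a typical large sample as well as the ensemble average. The corrections are Gaussian, of relative order $\sqrt{(\log N)/N}$, and come from nearly degenerate pairs of eigenvalues.

Several questions remain open. The proof gives no rate of convergence. It is restricted to radial test functions, because Theorem 1 uses phase invariance. It also does not cover a number of factors growing with $N$, or real, quaternionic and elliptic factors.

## Appendix: The eigenvalue process

By (4), the eigenvalues form a determinantal process whose kernel projects onto the polynomials in $\Lambda$ of degree less than $N$ [2,3]. On functions of $\Lambda=w^m$, its mean counting measure is $d\mu=\pi^{-1}\varrho(|w|^2)\,d^2w$, where

$$
\varrho(s)=m\,s^{m-1}I(s)\sum_{l=0}^{N-1}\Big(\frac{s^l}{l!}\Big)^m,\qquad I(s)=\int e^{-s\sum_ae^{\eta_a}}\,d\eta_1\cdots d\eta_{m-1},\tag{A1}
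$$

and $\eta_m=-\eta_1-\dots-\eta_{m-1}$. The term with index $l$ is the density of the geometric mean of $m$ independent copies of $\gamma_{l+1}$.

Laplace's method and Stirling's formula give the standard asymptotics (cf. [2,4])

$$
I(s)=\frac{e^{-ms}}{\sqrt m}\Big(\frac{2\pi}s\Big)^{\frac{m-1}2}\big(1+O(s^{-1})\big),\qquad\sum_{l\ge0}\Big(\frac{s^l}{l!}\Big)^m=\frac{e^{ms}\big(1+O(s^{-1})\big)}{\sqrt m\,(2\pi s)^{\frac{m-1}2}}.\tag{A2}
$$

The terms of the sum have an asymptotically Gaussian profile in $l$, with mean $s$ and variance $s/m$. If $s\le uN$ with $u<1$ fixed, the terms with $l\ge N$ form an exponentially small fraction of the sum. For $s\le1$, the integral $I(s)$ is comparable to $\log^{m-1}(2/s)$.

**(a) Diagonal entries.** Given $w_k$, the variables $\eta_a=\log|\theta_{a,k}|^2$ have density proportional to the integrand of $I(s_k)$. For $s_k\ge1$, Laplace's method shows that each monomial in the $|\theta_{a,k}|^{\pm1}$ is $1+O(s_k^{-1/2})$ in every $L^q$. For $s_k\le1$, the $\lambda_{a,k}$ have bounded moments, because the conditional mean of $\exp(\frac12\sum_a|\lambda_{a,k}|^2)$ is the bounded ratio $I(s_k/2)/I(s_k)$.

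**(b) Integrals.** From (A1) and (A2), $\mu\{s\le1\}\le C$ and $\varrho(s)\le1+C/s$ for $s\ge1$. Moreover, $\varrho(s)=1+O(1/s)$ on $[1,uN]$ for each fixed $u<1$. The total mass is $N$, so $\int|\varrho-\mathbf 1_{[0,N]}|\,ds=o(N)$.

Let $s_1\ge\sqrt N$ and $d=d(w_1,w)$. Then

$$
\int_{d\ge1}\frac{d\mu}{d^2}\le\log N+C,\qquad\int_{d\ge1}\frac{d\mu}{d^2(1+|w|)}=o(1),\qquad\int_{d\ge R}\frac{d\mu}{d^p}\le C_pR^{2-p}\quad(p>2,\ R>0).\tag{A3}
$$

In the first two integrals, (17) and rotation invariance allow us to replace $d^{-2}$ by $|w-w_1|^{-2}$. The second integral is then $O(s_1^{-1/2}\log s_1)$. For the first, use the bound on $\varrho$ where $|w-w_1|\le\sqrt N$, and the total mass elsewhere. The third follows from $\mu\{d\le R\}\le CR^2$.

If $s_1=uN$ with $0<u<1$ and $R$ fixed, replacing $\varrho$ by $\mathbf 1_{[0,N]}$ changes the next integral by $o(1)$. The excluded region near $w_1$ is asymptotically a disc of radius $R/\sqrt m$. Every chord of the disc $|w|^2\le N$ through $w_1$ is cut into two lengths with product $N-s_1$. Polar coordinates about $w_1$ therefore give

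$$
\int_{d>R}\frac{d\mu}{d^2}=\log\frac{mN(1-u)}{R^2}+o(1).\tag{A4}
$$

**(c) Conditioning.** Given eigenvalues at a finite set $P$, the others form the determinantal process associated with the polynomials vanishing on $P$ [20]. Its intensity $\mu_P$ decreases as $P$ grows and has mass $N-|P|$. Hadamard's inequality and the determinantal variance formula [21] give

$$
\Big\langle\prod_k\big(1+\phi(w_k)\big)\Big\rangle_P\le e^{\int\phi\,d\mu_P}\quad(\phi\ge0),\qquad\operatorname{Var}_P\sum_k\phi(w_k)\le\int\phi^2\,d\mu,\tag{A5}
$$

where $k$ runs over the unconditioned points.

**(d) Repulsion.** Suppose that $w_1\in P$ and $s_1\ge\sqrt N$. On $\{d(w,w_1)\le2\}$, the density of $\mu_P$ is at most

$$
C\,d(w,w_1)^2,\qquad\text{and at most}\qquad C\,d(w,w_1)^2\,d(w,w_2)^2\quad\text{if also }w_2\in P,\ 0<d_{12}\le2.\tag{A6}
$$

Indeed, this density is the weight times the supremum of $|q(w^m)|^2$ over normalized polynomials $q$ vanishing on $P$. By (A2), on a disc of bounded radius about $w_1$, the weight is comparable to $|E(w)|^2$, where $E$ is a constant multiple of $e^{-m\bar w_1w}$. The bound on $\varrho$ gives $|q(w^m)E(w)|\le C$ there. Dividing by the one or two linear factors and applying the maximum principle proves (A6).

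**(e) Local limit.** Let $s_1=uN$ with $0<u<1$, and write $w=w_1+\zeta/\sqrt m$. Then $d(w,w_1)=|\zeta|(1+o(1))$. We use the bulk limit of [2] and [4, Theorem 1.1]. After the polynomials are multiplied by a zero-free holomorphic factor, the weight tends to $e^{-|\zeta|^2}/\pi$ and the kernel tends to $e^{\zeta\bar\zeta'}$, locally uniformly.

For two base points with $u\ne u'$, the kernel between their neighborhoods tends to zero. This follows from the Cauchy–Schwarz inequality, since the two profiles in $l$ concentrate near $uN$ and $u'N$.

The kernels are holomorphic in $\zeta$ and $\bar\zeta'$, so their derivatives converge as well. It follows that

$$
d\mu_{\{w_1\}}=(1+o(1))\,|\zeta|^2\,\frac{d^2\zeta}\pi\qquad(N\to\infty,\ \zeta\to0).
$$

Conditioning on $0$ and on $\zeta_2\to0$ amounts to taking a Schur complement with respect to the value at $0$ and the divided difference between the two points. The conditioned kernel therefore tends to $e^{\zeta\bar\zeta'}-1-\zeta\bar\zeta'$. For close pairs at two base points with $u\neq u'$, the limiting kernel is block diagonal, so the two limiting processes are independent.

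By Kostlan's theorem for radial kernels [21,22], the squared moduli in each limiting process are distributed, as a set, like independent variables $\gamma_3,\gamma_4,\dots$.
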